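\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pE}{\widetilde{E}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\hull}{\operatorname{c.hull}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Successive Convex Relaxation Methods Need Linearly Many Iterations
on Almost Monotone $P$-Matrix LCPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Kojima and Tun\c{c}el showed that Successive Convex Relaxation Methods (SCRMs)
solve a Linear Complementarity Problem (LCP) of order $\ell$ in $\ell$
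iterations. If the LCP is monotone, one semidefinite iteration is enough. We
prove that for every fixed $\kappa>0$ the worst case over the $P$-matrices in
$P_*(\kappa)$ is already $\Theta(\ell)$ iterations. The lower bound holds for
the full moment (sum-of-squares) hierarchy and for every approximation factor.
It also makes branch-and-bound exponential, even with a relaxation of linear
level at every node. The instances are sparse, have a unique nondegenerate
solution, and are solved in polynomial time by interior-point methods. In the
other direction, for $\kappa\le 1/(8\sqrt{\ell})$ each semidefinite iteration
divides the largest complementarity gap by at least four.

\section{Introduction, SCRMs and the classes $P_*(\kappa)$}

Much of the theory of linear complementarity consists of finding the classes
of matrices on which a given method succeeds; see \cite{CPS}. In this paper, we
take up this question for convex relaxation methods. Given
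$M\in\RR^{\ell\times\ell}$ and $q\in\RR^\ell$, the problem is
\[
\mbox{(LCP)}\qquad \mbox{find } x,s\ge0 \mbox{ such that } s=Mx+q,\quad
x_is_i=0\ \ \forall i\in\{1,\dots,\ell\}.
\]
Let $\pi_M(x)\equiv\sum_i\max\{x_i(Mx)_i,0\}$. A matrix is a \emph{$P$-matrix}
if its principal minors are positive. This holds iff $\pi_M(x)>0$ for all
$x\ne0$, and also iff (LCP) has exactly one solution for every $q$
\cite[Section 3.3]{CPS}. We write $M\in P_*(\kappa)$ if
\[
x^TMx+4\kappa\,\pi_M(x)\ge0\qquad\forall x\in\RR^\ell .
\]
The least such $\kappa\ge0$ is the \emph{handicap} of $M$, and handicap zero
means that $M$ is monotone. Kojima, Megiddo, Noma and Yoshise \cite{KMNY}
showed that interior-point methods extend from the monotone case to
$P_*(\kappa)$ at the cost of a factor $1+\kappa$ in the number of iterations.
See \cite{ENV,MVV} for recent improvements.

Kojima and Tun\c{c}el \cite{KT} applied their Successive Convex Relaxation
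Methods (SCRMs) \cite{KTa,KTb} to three formulations of (LCP). The first uses
an a priori bound $r>0$ on a solution, and the second is due to Pardalos and
Rosen \cite{PR}. With $e$ the vector of all ones, they are
\[
\begin{array}{ll}
(\mbox{MIP}_r) & s=Mx+q,\quad 0\le x\le rz,\quad 0\le s\le r(e-z),\quad
z\in\{0,1\}^\ell;\\[6pt]
(\mbox{MIP}_\alpha) & \mbox{maximize $\alpha$ subject to }
s=Mx+q\alpha,\quad 0\le\alpha\le1,\\
& 0\le x\le z,\quad 0\le s\le e-z,\quad z\in\{0,1\}^\ell;\\[6pt]
(\mbox{LCP}_\alpha) & \mbox{maximize $\alpha$ subject to }
s=Mx+q\alpha,\quad x,s\ge0,\quad \alpha\ge0,\\
& e^Tx+e^Ts+\alpha\le1,\quad x_is_i=0\ \ \forall i.
\end{array}
\]
In each case, let $v$ be the vector of variables, $F$ the feasible set, and
$C_0$ the polytope given by the linear constraints. Let $\PC_F$ consist of the
functions $\pm(z_i^2-z_i)$, or of $\pm x_is_i$ for (LCP$_\alpha$). In \cite{KT}
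the vector $s$ is mostly substituted out, which only changes the coordinates on
the affine hull of $C_0$.

\begin{algorithm}[Successive SDP Relaxation Method]\label{alg}\leavevmode
\begin{description}
\item[Step 0:] Let $t=0$.
\item[Step 1:] If $C_t=\hull(F)$, then stop.
\item[Step 2:] Let $C_{t+1}$ be the set of all vectors $L(v)$, where $L$ is a
linear functional on the polynomials of degree at most two such that $L(1)=1$,
$L(p^2)\ge0$ for affine $p$, $L(f)\le0$ for $f\in\PC_F$, and $L(gg')\ge0$ for
all affine $g,g'$ with $g\ge0$ on $C_0$ and $g'\ge0$ on $C_t$.
\item[Step 3:] Increase $t$ by one and go to Step 1.
\end{description}
\end{algorithm}

This is Algorithm 1.2 of \cite{KT} with the largest set of directions. Using
fewer directions, or dropping the semidefinite constraint, only enlarges the
sets $C_t$. So a lower bound for Algorithm~\ref{alg} applies to all those
variants, including the Lov\'asz--Schrijver procedures \cite{LS}. On the two
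0-1 formulations, the algorithm stops within $\ell$ iterations for every $M$
\cite[Section 2 and Theorem 3.2]{KT}. For monotone $M$, the gap $x^Ts$ is a
convex function of $x$, and one iteration on (MIP$_r$) removes all the
non-solutions. The behavior of interior-point methods suggests that a few
iterations might suffice when the handicap is small.

We show that they do not. \emph{For every fixed $\kappa>0$ there are
$P$-matrices in $P_*(\kappa)$ on which $\Omega(\ell)$ iterations are needed, in
each of the three formulations} (Theorem~\ref{main}). After that many
iterations no complementary pair has been decided, and the bound on $\alpha$
can be wrong by any prescribed factor. The same holds for $\Omega(\ell)$ levels
of the moment hierarchy, and branch-and-bound on top of these relaxations needs
$2^{\Omega(\ell)}$ nodes. For (MIP$_\alpha$), a single matrix forces
$\Omega(\ell)$ iterations for all $q$ (Theorem~\ref{allq}). The constants
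depend polynomially on $\kappa$. Together with Theorem~\ref{upper}, this places
the change from geometric convergence to stalling at
$\kappa=\ell^{-\Theta(1)}$.

Linear lower bounds are known for general 0-1 programs; see Cook and Dash
\cite{CD} and Goemans and Tun\c{c}el \cite{GT}. For the moment hierarchy on
parity constraints, they are due to Grigoriev \cite{Gr}, Schoenebeck \cite{Sc}
and Tulsiani \cite{Tu}. Such problems can be written as LCPs, but the usual
encodings do not give $P$-matrices. Indeed, the $P$-matrix LCP is not NP-hard
unless NP $=$ coNP \cite{Me}. The closest earlier work that we know is by
Kothari and Mehta \cite{KM}. They prove sum-of-squares lower bounds, under
oblivious rounding, for finding Nash equilibria of general bimatrix games. We
know of no earlier lower bound for these hierarchies on $P$-matrix or
$P_*(\kappa)$ LCPs.

We start from random constraints given by a Hadamard code, which are among the
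linear-code constraints treated in \cite{Tu}. The new step is to split each
constraint into $k$ inputs and $k-1$ outputs, and to form from them a matrix
$NI-AB^T$ with $A^TB=0$. A satisfying assignment would give a second solution
of the LCP, and the relaxations behave as if one existed. The near equality of
$k$ and $k-1$ makes the matrix almost monotone. A strong form of
unsatisfiability, valid for all real vectors, then makes it a $P$-matrix of
handicap $O(1/k)$.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $|y|$ is the vector of
absolute values of a vector $y$.

\section{SCRMs and moment relaxations}

Let $\SC$ be a finite system of inequalities $g_j\ge0$ and equations $h_j=0$,
each of degree one or two. A \emph{functional of level $t$} for $\SC$ is a
linear functional $L$ on the polynomials of degree at most $t$ such that
$L(1)=1$ and
\[
L(g_{j_1}\cdots g_{j_a}\,p^2)\ge0,\qquad L(h_jp)=0
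\]
for all $a\ge0$, all indices and all polynomials $p$ for which the argument has
degree at most $t$. This is the hierarchy of Lasserre \cite{Las} and Parrilo
\cite{Pa}, with all products of constraints included.

The \emph{extended system} of one of our formulations consists of its
constraints, the variables $z$ if they are absent, and
\[
0\le z_i\le1,\quad z_i^2=z_i,\quad x_i(1-z_i)=0,\quad s_iz_i=0,\quad x_is_i=0
\qquad\forall i.
\]
Let $\Lambda_t$ be the set of vectors $L(v)$, where $L$ has level $t$ for the
extended system. It is convex and contains $F$. In the rest of this section,
$\SC$ is an extended system, possibly with further linear equations. Its two
\emph{branches} at $i$ are obtained by adding $z_i=0$, $x_i=0$, and by adding
$z_i=1$, $s_i=0$. The next two lemmas are standard conditioning arguments;
compare Laurent \cite{Lau}.

\begin{lemma}\label{cond}
Let $L$ have level $t+1\ge2$ for $\SC$.
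\begin{itemize}
\item[(i)] Let $g$ be affine and nonnegative on the polytope given by the
linear constraints of $\SC$. If $L(g)>0$, then $L_g(p)\equiv L(gp)/L(g)$ has
level $t$. If $L(g)=0$, then $L(gp)=0$ whenever $\deg p\le t$.
\item[(ii)] For each $i$, either $L$ has level $t+1$ for one of the branches at
$i$, or $L$ agrees up to degree $t$ with a convex combination of two
functionals of level $t$, one for each branch.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The polytope is nonempty, since it contains the first moments of $L$. By
Farkas' Lemma, $g$ is a nonnegative combination of $1$ and the linear $g_j$,
plus a combination of the linear $h_j$. This gives the first claim. Every
variable $y$ satisfies $0\le y\le b$ on the polytope, for some $b$. Hence
$0\le L(gyp)\le bL(gp)$ for every monomial $p$ of degree less than $t$. The
second claim follows by induction on the degree.

(ii) If $L(z_i)=0$, then $L(x_i)=L(x_iz_i)=0$ by (i). So
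$L(z_ip)=L(x_ip)=0$ whenever $\deg p\le t$, again by (i). The case $L(z_i)=1$
is symmetric. Otherwise, use $L_{1-z_i}$ and $L_{z_i}$.
\end{proof}

\begin{lemma}\label{incl}
$\Lambda_{t+1}\subseteq C_t$ for every $t\ge0$.
\end{lemma}

\begin{proof}
This is clear for $t=0$. Assume it for $t$, and let $L$ have level $t+2$. Take
$g,g'$ as in Step 2. By Lemma~\ref{cond}(i), $L(gg')$ is either zero or equal
to $L(g)\,g'(L_g(v))$ with $L_g(v)\in\Lambda_{t+1}\subseteq C_t$. Thus
$L(gg')\ge0$. The other conditions of Step 2 hold by definition.
\end{proof}

By Lemma~\ref{cond}(ii), the same induction works for the disjunctive iteration
that replaces $C$ by
$\bigcap_i\hull\big((C\cap\{x_i=0\})\cup(C\cap\{s_i=0\})\big)$. Algorithm 4.1
of \cite{KT} adds only inequalities valid for this set, so our lower bounds
cover it as well.

\section{A random system of Hadamard constraints}

Let $k\ge256$ be a power of two. We fix the following parameters, with no
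attempt to optimize them:
\begin{gather*}
K\equiv2k-1,\qquad T_0\equiv10^5k^4,\qquad T\equiv100kT_0,\qquad
\Delta\equiv10^6kT^4,\\
\beta\equiv\Delta/(10^4k^2),\qquad
\gamma\equiv(100\Delta)^{-4}(11K^3)^{-5}.
\end{gather*}
Let $n$ be a multiple of $k(k-1)$ such that $\rho\equiv\gamma n\ge24K$. Let $V$
be the disjoint union of two sets $V_0,V_1$ of $n$ \emph{vertices} each.

Let $W$ be the coordinate space over $\FF_2$ with $2k$ elements. A \emph{block}
$c$ has $K$ \emph{slots} $(c,h)$, one for each nonzero $h\in W$. The $k$ slots
with $h_1=1$ are its \emph{inputs}, and the other $k-1$ are its \emph{outputs}.
Each slot holds a vertex $i(c,h)$ and a sign $\sigma_{ch}$.

We take $m\equiv2\Delta n$ blocks, in two families $a\in\{0,1\}$ of $\Delta n$
blocks each. To fill the inputs of family $a$, write down $\Delta k$
permutations of $V_a$ and cut each into strings of length $k$. To fill its
outputs, write down $\Delta(k-1)$ permutations of $V_{1-a}$ and cut each into
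strings of length $k-1$. The $j$th block receives the $j$th string of each
kind. All permutations and signs are independent and uniformly random. The
vertices within a block are distinct. Every vertex occupies exactly $\Delta k$
input slots and $\Delta(k-1)$ output slots.

For $w\in W$, the \emph{pattern} $(c,w)$ assigns the value
$\sigma_{ch}(-1)^{h\cdot w}$ to the vertex $i(c,h)$, for each $h\ne0$. There are
$\ell_0\equiv2km$ patterns. Define $A,B\in\RR^{\ell_0\times V}$ as follows. Row
$(c,w)$ of $A$ agrees with the pattern $(c,w)$ on the input vertices of $c$ and
is zero elsewhere. The matrix $B$ is defined in the same way from the outputs.
Since $\sum_w(-1)^{(h+h')\cdot w}=0$ for $h\ne h'$, we have
\[
A^TA=2k\cdot\Delta k\,I,\qquad B^TB=2k\cdot\Delta(k-1)\,I,\qquad A^TB=0 .
\]
Let $\hat A$ and $\hat B$ be the positive multiples of $A$ and $B$ that have
orthonormal columns. With $d\equiv\Delta\sqrt{k(k-1)}$, put
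\[
\Phi(y)\equiv|\hat Ay|^T|\hat By|
=\frac1{2kd}\sum_{c,w}|(Ay)_{cw}|\,|(By)_{cw}|,\qquad y\in\RR^V .
\]
Clearly $\Phi(y)\le\|y\|^2$. We need to improve this by a factor that does not
depend on $k$.

\begin{lemma}\label{random}
With positive probability, both of the following hold.
\begin{itemize}
\item[(i)] For every set of $t\le\rho$ blocks, at most $5t/2$ of their slots
hold a vertex that lies in two or more of these blocks.
\item[(ii)] $\Phi(y)\le0.9\,\|y\|^2$ for every $y\in\RR^V$.
\end{itemize}
\end{lemma}

\begin{proof}
For a fixed $U\subseteq V$, any $j$ specified slots all hold vertices of $U$
with probability at most $(|U|/n)^j$. We use this in the first two steps. The
last two treat small and large coordinates separately, in the manner of Kahn
and Szemer\'edi \cite{FKS}.

\emph{Step 1: property (i).} If (i) fails for $t$ blocks, then for some $j$
with $5t/2<j\le Kt$, some $j$ of their slots hold vertices from a set of size
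$\lfloor j/2\rfloor$. For given blocks and given $j$, this has probability at
most
\[
\binom{Kt}{j}\binom{2n}{\lfloor j/2\rfloor}\Big(\frac j{2n}\Big)^j
\le(2K)^j\Big(\frac{4\mathrm{e}n}j\Big)^{j/2}\Big(\frac j{2n}\Big)^j
\le\Big(\frac{11K^3t}n\Big)^{j/2}.
\]
We sum over $j$ and over the at most $(2\mathrm{e}\Delta n/t)^t$ sets of
blocks. Then (i) fails with probability at most
\[
\sum_{1\le t\le\rho}2\Big[2\mathrm{e}\Delta(11K^3)^{5/4}(t/n)^{1/4}\Big]^t
\le2\sum_{t\ge1}(2\mathrm{e}/100)^t<\tfrac18 .
\]

\emph{Step 2: small sets of vertices.} Consider the following property:
\begin{equation}\label{sparse}
\begin{array}{l}
\mbox{for every $U\subseteq V$ with $1\le|U|\le2n/T_0^2$, fewer than
$\beta|U|$ blocks}\\
\mbox{have both an input vertex and an output vertex in $U$.}
\end{array}
\end{equation}
It fails for some $U$ of a given size $j\le 2n/T_0^2$ with probability at most
\[
\binom{2n}j\binom m{\beta j}\Big(\frac{kj}n\Big)^{2\beta j}
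\le\Big(\frac{2\mathrm{e}n}j\Big)^j
\Big(\frac{2\mathrm{e}\,10^4k^4j}n\Big)^{\beta j}
\le\Big(\frac{2\mathrm{e}j}n\Big)^j .
\]
Here we used $2\mathrm{e}\,10^4k^4\sqrt{j/n}\le1$ and $\beta\ge4$. The last
expression is at most $(4\mathrm{e}/T_0^2)^j$. So (\ref{sparse}) fails with
probability less than $1/8$.

\emph{Step 3: vectors with bounded coordinates.} Let
$\BC\equiv\{y:\|y\|^2\le2n,\ \|y\|_\infty\le T\}$ and fix $y\in\BC$. Let
$\lambda_a\ge0$ be the root mean square of $y$ on $V_a$. Then
$\lambda_0\lambda_1\le1$. For a block $c$ of family $a$ and a fixed $w$, the
numbers $(Ay)_{cw}$ and $(By)_{cw}$ are independent. Each is a sum of
coordinates of $y$, sampled without replacement and given independent random
signs. Its second moment gives $\EE|(By)_{cw}|\le\sqrt{k-1}\,\lambda_{1-a}$.

If the sampling were with replacement, $(Ay)_{cw}$ would be $Y+Y'$, with $Y,Y'$
independent, identically distributed and symmetric, and
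$\EE Y^2=k\lambda_a^2/2$. Let $Q$ be the quantile function of $|Y|$. Then
\[
\EE|Y+Y'|=\EE\max\{|Y|,|Y'|\}=\int_0^12\xi\,Q(\xi)\,d\xi
\le\frac2{\sqrt3}(\EE Y^2)^{1/2}=\sqrt{2k/3}\,\lambda_a .
\]
The $k$ samples are distinct with probability at least $1-k^2/n\ge0.996$.
Conditioning on this event gives $\EE|(Ay)_{cw}|\le0.82\sqrt k\,\lambda_a$.
Hence $\EE\Phi(y)\le0.82\cdot2n$.

By Cauchy--Schwarz and the orthogonality of characters, each block contributes
between $0$ and $T^2\sqrt{k(k-1)}/d=T^2/\Delta$ to $\Phi(y)$. Expose the
$Km\le4k\Delta n$ slots one at a time. Two outcomes at a slot can be coupled by
a sign change and a transposition within one permutation, and this alters at
most two blocks. So the martingale differences are at most $2T^2/\Delta$ in
absolute value. Azuma's inequality gives
\[
\Pr[\Phi(y)>0.84\cdot2n]\le
\exp\Big(-\frac{(0.04n)^2}{2\cdot4k\Delta n\cdot4T^4/\Delta^2}\Big)
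=\mathrm{e}^{-50n}.
\]
The set $\BC$ contains a $0.01\sqrt{2n}$-net with at most
$201^{2n}<\mathrm{e}^{11n}$ points. Also,
$|\Phi(y)-\Phi(y')|\le\|y-y'\|(\|y\|+\|y'\|)$. Therefore, with probability at
least $1-\mathrm{e}^{-39n}$,
\begin{equation}\label{light}
\Phi(y)\le0.86\cdot2n\qquad\forall y\in\BC .
\end{equation}

\emph{Step 4: all vectors.} With positive probability, (i), (\ref{sparse}) and
(\ref{light}) all hold. We deduce (ii). Form a multigraph on $V$ by joining, in
each block, every input vertex to every output vertex. It is regular of degree
$D\equiv2\Delta k(k-1)=2d^2/\Delta\le2kd$. Let $\|y\|^2=2n$. Obtain $y'\in\BC$
by replacing each coordinate with $|y_i|>T$ by zero. Expanding the products
$(Ay)_{cw}(By)_{cw}$ gives
\[
\Phi(y)\le\Phi(y')+\frac1d\sum|y_iy_j| ,
\]
where the sum is over the edges $ij$ with $\max\{|y_i|,|y_j|\}>T$.

Let $U\equiv\{i:|y_i|>T_0\}$, so that $|U|\le2n/T_0^2$. If $|y_i|>T$ and
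$j\notin U$, then $|y_iy_j|\le y_i^2/(100k)$. Such edges contribute at most
$D\|y\|^2/(100k)\le0.02\,d\|y\|^2$ to the sum. The remaining edges lie in $U$.
By (\ref{sparse}), each $U'\subseteq U$ spans at most $k^2\beta|U'|$ edges.
Repeatedly removing a vertex of least degree, we orient the edges in $U$ so
that all out-degrees are at most $2k^2\beta$. By Cauchy--Schwarz, applied to
tails and heads, these edges contribute at most
$\sqrt{2k^2\beta D}\,\|y\|^2=0.02\,d\|y\|^2$. Thus
$\Phi(y)\le(0.86+0.04)\|y\|^2$, and (ii) follows by homogeneity.
\end{proof}

From now on, we fix a system of blocks with both properties.

\section{$P$-matrices with a small handicap}

Let $N\equiv\Delta k(k-1)$, and define two integer matrices of order $\ell_0$:
\[
M_\varepsilon\equiv(N-\varepsilon)I-AB^T,\qquad\varepsilon\in\{0,1\}.
\]
In the next proof we write the products $x_i(M_\varepsilon x)_i$ as differences
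of squares. This is the Cayley transform behind Rump's characterization of
$P$-matrices \cite{Ru}.

\begin{lemma}\label{handicap}
For $\varepsilon\in\{0,1\}$ and every $x\in\RR^{\ell_0}$,
\[
x^TM_\varepsilon x\ge-\frac{242}k\,\pi_{M_\varepsilon}(x),\qquad
(N-1)\|x\|^2\le500\,\pi_{M_\varepsilon}(x).
\]
In particular, $M_\varepsilon$ is a $P$-matrix and belongs to $P_*(61/k)$.
\end{lemma}

\begin{proof}
We have $M_\varepsilon=(N-\varepsilon)\hat M$, where
\[
\hat M=I-2\theta\hat A\hat B^T,\qquad
\theta=\sqrt{\frac k{k-1}}\cdot\frac N{N-\varepsilon},\qquad
1\le\theta^2\le1+\frac2k .
\]
Put $y\equiv\hat B^Tx$, $a\equiv\theta\hat Ay$, $b\equiv x-a$ and
$\hat\pi\equiv\pi_{\hat M}(x)$. Then $x=b+a$ and $\hat Mx=b-a$, so
$x_i(\hat Mx)_i=b_i^2-a_i^2$. It follows that the positive part of $|b|-|a|$
has norm at most $\sqrt{\hat\pi}$. Since $\hat B^T\hat A=0$, we also have
$y=\hat B^Tb$. By Lemma~\ref{random}(ii),
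\[
\|y\|^2=(\hat By)^Tb\le|\hat By|^T|a|+\|y\|\sqrt{\hat\pi}
\le0.9\,\theta\|y\|^2+\|y\|\sqrt{\hat\pi}.
\]
As $1-0.9\,\theta\ge1/11$, we obtain $\|y\|^2\le121\hat\pi$. Now
$\|b\|\ge\|y\|$ and $\|a\|=\theta\|y\|$ give
\[
x^T\hat Mx=\|b\|^2-\|a\|^2\ge-(\theta^2-1)\|y\|^2\ge-242\hat\pi/k .
\]
Finally, $\|x\|^2=x^T\hat Mx+2x^Ta\le\hat\pi+\frac12\|x\|^2+2\|a\|^2$. Hence
$\|x\|^2\le(2+484\,\theta^2)\hat\pi\le500\hat\pi$. Multiplying both estimates
by $N-\varepsilon$ completes the proof.
\end{proof}

\section{Moment functionals from the Hadamard constraints}

We work with real functions of $u\in\{-1,1\}^V$. The degree of a function is
the degree of its expansion in the monomials $u^S\equiv\prod_{i\in S}u_i$. A
function is \emph{local} if it depends only on the vertices of one block. A
function is \emph{null} if it is a sum of local functions, each vanishing at
all $2k$ patterns of its own block. Null functions form a linear space. We
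write $f\simeq g$ if every component of $f-g$ is null.

Let $X_{cw}(u)$ be $1$ if $u$ agrees with the pattern $(c,w)$, and $0$
otherwise. Let $\bar w$ be $w$ with its first coordinate changed, and put
$\bar X_{cw}\equiv X_{c\bar w}$. These functions are local, and
\begin{equation}\label{basic}
X_{cw}\bar X_{cw}=0,\qquad\sum_wX_{cw}\simeq1 .
\end{equation}

\begin{lemma}\label{solves}
$M_\varepsilon X\simeq N\bar X-\varepsilon X$.
\end{lemma}

\begin{proof}
Suppose that $u$ agrees with the pattern $(c,w')$. Then
$(Au)_{cw}=\sum_{h:h_1=1}(-1)^{h\cdot(w+w')}$. This equals $k$ if $w'=w$,
equals $-k$ if $w'=\bar w$, and is zero otherwise. So
$Au\simeq k(X-\bar X)$. If $i$ is an output vertex of $c$, then
$\sum_wB_{cw,i}X_{cw}\simeq u_i$. So $B^TX\simeq\Delta(k-1)u$. Together, these
give $AB^TX\simeq N(X-\bar X)$.
\end{proof}

The next lemma is the construction of \cite{Gr,Sc,Tu}. We prove it for our
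system of blocks.

\begin{lemma}\label{pseudo}
There is a linear functional $\pE$ on the functions of $u$ such that $\pE1=1$
and
\begin{itemize}
\item[(i)] $\pE f^2\ge0$ if $\deg f\le\rho/8$;
\item[(ii)] $\pE(fg)=0$ if $f$ is null and $\deg g\le\rho/4-2K$;
\item[(iii)] $\pE X_{cw}=1/(2k)$ for all $c,w$.
\end{itemize}
\end{lemma}

\begin{proof}
A \emph{relation} is a set $Z$ of slots such that $\sum_{h:(c,h)\in Z}h=0$ for
every block $c$. Its \emph{length} is the number of blocks that it meets. Its
\emph{boundary} $\partial Z$ is the set of vertices that occupy an odd number
of its slots, and $\sigma(Z)$ is the product of its signs. The relations form a
group under the symmetric difference $\sd$, and $\partial$ and $\sigma$ are
homomorphisms.

A relation has at least three slots in each block that it meets. By
Lemma~\ref{random}(i), a relation of length $t\le\rho$ therefore satisfies
\begin{equation}\label{bdry}
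|\partial Z|\ge3t-5t/2=t/2 .
\end{equation}
Call a relation \emph{short} if its length is at most $\rho/2$. By
(\ref{bdry}), a short relation is determined by its boundary, and
\begin{equation}\label{closed}
Z,Z'\mbox{ short and }|\partial Z\sd\partial Z'|\le\rho/4
\quad\Longrightarrow\quad Z\sd Z'\mbox{ is short.}
\end{equation}
Define $\pE u^S\equiv\sigma(Z)$ if $S=\partial Z$ for a short $Z$, and
$\pE u^S\equiv0$ otherwise.

(i) For sets of size at most $\rho/8$, write $S\sim S'$ if $S\sd S'$ is the
boundary of a short relation. By (\ref{closed}), this is an equivalence
relation. Moreover,
$\pE(u^Su^{S'})=\pE(u^Su^{S_0})\,\pE(u^{S'}u^{S_0})$ when $S\sim S_0\sim S'$.
So the matrix $(\pE(u^Su^{S'}))$ is block diagonal, and each diagonal block is
positive semidefinite of rank one.

(ii) Let $Z$ be a relation within one block $c$, and let $|S|\le\rho/4-K$. By
(\ref{closed}), $S$ is the boundary of a short relation iff $S\sd\partial Z$
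is. Hence $\pE(\sigma(Z)u^{\partial Z}u^S)=\pE u^S$. By duality of linear
codes, the average of $\sigma(Z)u^{\partial Z}$ over all relations within $c$
is $\chi_c\equiv\sum_wX_{cw}$. Thus $\pE(\chi_cp)=\pE p$ whenever
$\deg p\le\rho/4-K$. If $f$ depends only on the vertices of $c$ and vanishes at
its patterns, then $\chi_cf=0$. Taking $p=fg$ and summing over blocks proves
(ii).

(iii) We have
$2kX_{cw}\simeq1+\sum_{h\ne0}\sigma_{ch}(-1)^{h\cdot w}u_{i(c,h)}$. So it
suffices to show that no short relation has $|\partial Z|=1$. By (\ref{bdry}),
its length would be one or two. Length one gives $|\partial Z|\ge3$. Two blocks
share at most two vertices, by Lemma~\ref{random}(i), so length two gives
$|\partial Z|\ge2$.
\end{proof}

\begin{lemma}\label{transfer}
Let $\SC$ be any system as in Section 2, and substitute a local function for
each of its variables. Suppose that every $h_j$ becomes null, and that every
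$g_j$ becomes a nonnegative local function plus a null function. Then
substitution followed by $\pE$ is a functional of level $t$ for $\SC$, for
every $t$ with $1\le t\le\rho/(8K)$.
\end{lemma}

\begin{proof}
Substitution multiplies degrees by at most $K$, and $K(t-1)\le\rho/4-2K$. So
the conditions $L(h_jp)=0$ follow from Lemma~\ref{pseudo}(ii). Write
$g_j\simeq f_j^2$ with $f_j$ local. In $g_{j_1}\cdots g_{j_a}p^2$, replace the
factors $g_j$ by $f_j^2$, one at a time. Each cofactor has degree at most
$K(t-1)$ in $u$, so the value of $\pE$ does not change. What remains is the
square of a function of degree at most $Kt\le\rho/8$, and
Lemma~\ref{pseudo}(i) applies.
\end{proof}

\section{SCRMs applied to LCP with a positive handicap}

A \emph{branch-and-bound tree of level $t$} for (MIP$_\alpha$) or
(LCP$_\alpha$) is a finite binary tree with the extended system at its root.
The children of a node are its two branches at some index, chosen arbitrarily.
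The \emph{bound} of the tree is the supremum of $L(\alpha)$ over all
functionals of level $t$ for its leaves.

\begin{theorem}\label{main}
There is an absolute constant $\nu$ with the following property. Let
$0<\kappa\le1$ and $\delta\equiv(\kappa/2)^\nu$. Let $\ell\ge1/\delta$ and
$\Gamma\ge1$ be integers, and put $\tau\equiv\lfloor\delta\ell\rfloor$. Then
there is an LCP of order $\ell$ whose matrix is a $P$-matrix in $P_*(\kappa)$,
whose unique solution satisfies $x^*+s^*>0$, and for which the following hold.
\begin{itemize}
\item[(i)] For {\rm(MIP$_r$)} with any $r\ge\|(x^*,s^*)\|_\infty$, the sets
$\Lambda_{\tau+1}\subseteq C_\tau$ contain a point with $x_is_i\ge1/4$ for
every $i$.
\item[(ii)] For each of {\rm(MIP$_\alpha$)} and {\rm(LCP$_\alpha$)}, the sets
$\Lambda_{\tau+1}\subseteq C_\tau$ contain a point with
$\alpha\ge\Gamma\alpha^*$, where $\alpha^*>0$ is the optimal value.
\item[(iii)] For each of these two problems, every branch-and-bound tree of
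level $\tau+1$ whose bound is less than $\Gamma\alpha^*$ has at least $2^\tau$
leaves.
\end{itemize}
The matrix has at most $1/\delta$ nonzero entries in each row and column. The
data are rational, with numerators and denominators of absolute value at most
$\Gamma^2/\delta$, and $\|(x^*,s^*)\|_\infty\le\Gamma/\delta$.
\end{theorem}

\begin{proof}
Let $k$ be the power of two with $256/\kappa\le k<512/\kappa$. Then
$k<(2/\kappa)^9$, and $\Delta$, $N$ and $1/\gamma$ are bounded by fixed powers
of $k$. So we can choose $\nu$ such that $\delta\le\gamma/(384Kk\Delta)$ for
all $\kappa$. Let $n$ be the largest multiple of $k(k-1)$ with
$\ell_0=4k\Delta n\le\ell/2$. Since $\ell\ge1/\delta$, we have $n>0$ and
$\ell_0\ge\ell/4$. Thus $\rho\ge\gamma\ell/(16k\Delta)\ge24K\tau\ge 24K$.
Sections 3--5 apply, and Lemma~\ref{transfer} gives functionals of level
$3\tau$.

\emph{The instance.} Let $R\equiv2\Gamma N$. On the first $\ell_0$ indices,
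which we call the \emph{core}, the equations are
\[
s_{\rm core}=M_1x_{\rm core}+e .
\]
At most $3\ell_0=6km$ indices remain. Assign each remaining index $j$ to a
block $c(j)$, with at most $6k$ indices per block, and give it the equation
\[
s_j=R^{-2}\big(x_j+2R\,\omega_{c(j)}-R\big),\qquad
\omega_c\equiv\sum_wx_{cw}.
\]
The resulting matrix $M$ is block triangular, with diagonal blocks $M_1$ and
$R^{-2}I$. Hence it is a $P$-matrix. The solution has $(x_i^*,s_i^*)=(0,1)$ on
the core and $(x_j^*,s_j^*)=(R,0)$ elsewhere. Each row and column of $AB^T$ has
at most $2k^3\Delta$ nonzero entries, and all numerators and denominators are
at most $R^2$ in absolute value. This gives the claims about sparsity and size.

Outside the core, $x_j(Mx)_j\ge-\omega_{c(j)}^2\ge-2k\sum_wx_{c(j)w}^2$. By
Lemma~\ref{handicap} and $N-1\ge6000k^3$,
\[
x^TMx\ge x_{\rm core}^TM_1x_{\rm core}-12k^2\|x_{\rm core}\|^2
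\ge-\frac{243}k\,\pi_{M_1}(x_{\rm core})\ge-\kappa\,\pi_M(x).
\]
Therefore $M\in P_*(\kappa)$.

\emph{The substitution.} Consider the local functions
\begin{equation}\label{subst}
\begin{array}{llll}
x=X, & s=N\bar X+e-X, & z=X & \mbox{on the core},\\[2pt]
x_j=0, & s_j=1/R, & z_j=0 & \mbox{elsewhere}.
\end{array}
\end{equation}
By Lemma~\ref{solves} and (\ref{basic}), $s\simeq Mx+q$. The quadratic
equations of the extended system hold identically in $u$. So do the
inequalities $0\le x\le z\le e$ and $0\le s\le(N+1)(e-z)$.

(i) We have $r\ge R\ge N+1$, so Lemma~\ref{transfer} applies to (\ref{subst}).
It gives a point of $\Lambda_{\tau+1}$. Take the midpoint of this point and the
true solution. On the core, Lemma~\ref{pseudo}(iii) gives $x_i=1/(4k)$ and
$s_i\ge N/(4k)$. Elsewhere, $x_j=R/2$ and $s_j=1/(2R)$. All products are at
least $1/4$. The inclusion in $C_\tau$ is Lemma~\ref{incl}.

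(ii) Substitute a constant $\bar\alpha$ for $\alpha$, and multiply $x$ and $s$
in (\ref{subst}) by $\bar\alpha$. For (MIP$_\alpha$), take
$\bar\alpha=1/(N+1)$. Then Lemma~\ref{transfer} applies, while
$\alpha^*=1/R\le\bar\alpha/\Gamma$. For (LCP$_\alpha$), take
$\bar\alpha=1/(N\ell)$. By (\ref{basic}),
\[
e^Tx+e^Ts+\alpha\simeq\bar\alpha\big(\ell_0+Nm+(\ell-\ell_0)/R+1\big),
\]
and this constant is at most $1$ since $m\le\ell/4$. So Lemma~\ref{transfer}
applies again, while
$\alpha^*\le1/(e^Tx^*)\le2/(\ell R)=\bar\alpha/\Gamma$.

(iii) Add the equation $\alpha=\bar\alpha$ at every node. By the proof of (ii),
the root has a functional of level $2\tau+1\le3\tau$. By the assumption on the
bound, no leaf has a functional of level $\tau+1$. We claim that a node with a
functional of level $\tau+1+j$, where $j\ge0$, has at least $2^j$ leaves below
it. We use induction on the size of its subtree. The case $j=0$ is trivial. If
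$j\ge1$, the node is not a leaf. By Lemma~\ref{cond}(ii), either one child has
a functional of the same level, or both children have functionals of level
$\tau+j$. The claim follows in both cases. Now take $j=\tau$ at the root.
\end{proof}

Exchanging $x_i$ with $s_i$, and $z_i$ with $1-z_i$, is a principal pivot. It
preserves the $P$-property, the handicap and all the relaxations above. So
(i)--(iii) can be achieved with the solution at any prescribed complementary
basis. For the number of iterations on (MIP$_\alpha$), the vector $q$ does not
matter at all.

\begin{theorem}\label{allq}
Let $\kappa$, $\ell$ and $\tau$ be as in Theorem~\ref{main}. There is an
integer $P$-matrix $M\in P_*(\kappa)$ of order $\ell$ such that, for every
$q\in\RR^\ell$, Algorithm~\ref{alg} takes more than $\tau$ iterations on
{\rm(MIP$_\alpha$)}.
\end{theorem}

\begin{proof}
Choose $k$ and $n$ as before, and let $M$ be the direct sum of $M_0$ and an
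identity matrix. By Lemma~\ref{handicap}, it is a $P$-matrix in $P_*(\kappa)$.
Substitute $\alpha=0$. On the core, substitute $x=X/N$, $s=\bar X$ and $z=X$,
and set all other variables to zero. By Lemmas~\ref{solves}--\ref{transfer}
and~\ref{incl}, the set $C_\tau$ contains a point with $\alpha=0$ and $x\ne0$.
Since $M$ is a $P$-matrix, every point of $F$ with $\alpha=0$ has $x=0$. As
$\alpha\ge0$ on $F$, the same is true of $\hull(F)$.
\end{proof}

With the upper bound of \cite[Theorem 3.2]{KT}, the worst-case number of
iterations on (MIP$_\alpha$) over the $P$-matrices in $P_*(\kappa)$ is thus
$\Theta(\ell)$, for every fixed $\kappa>0$.

The construction also bears on certificates of the $P$-property. Recognizing
$P$-matrices is coNP-complete \cite{Co}, and de Klerk and E.-Nagy \cite{dKN}
use semidefinite programming to bound their handicap. The system
\[
s=M_1x,\qquad x_is_i\le0\ \ \forall i,\qquad x^Ts\le-1
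\]
has no solution, by Lemma~\ref{handicap}. Yet the substitution $x=X$,
$s=N\bar X-X$ gives it a functional of level $3\tau$. So every sum-of-squares
refutation of this system has degree $\Omega(\ell)$, although the handicap of
$M_1$ is at most $\kappa$.

\section{SCRMs applied to LCP with a handicap of order $1/\sqrt\ell$}

Finally, we show that Algorithm~\ref{alg} is fast when $\kappa$ is small
compared with $1/\sqrt\ell$. Apply it to (MIP$_r$), and let
$G_t\equiv\sup\{x^Ts:(x,s,z)\in C_t\}$, with $G_t\equiv0$ if $C_t$ is empty.

\begin{theorem}\label{upper}
If $M\in P_*(\kappa)$, then $G_{t+1}\le16\kappa^2\ell\,G_t$ for every $t\ge0$.
\end{theorem}

\begin{proof}
Let $L$ be as in Step 2, and put $\bar x\equiv L(x)$, $\bar s\equiv L(s)$. The
product constraints give
\[
0\le L(x_is_i)\le rL(x_i(1-z_i))\le r^2L(z_i(1-z_i))=0 .
\]
They also give $L(h)=L(h^2)=0$ for each component $h$ of $s-Mx-q$. The
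covariance matrix of $(x,s)$ under $L$ is positive semidefinite. Let
$(\xi,\eta)$ be a centered Gaussian vector with this covariance. Then
$\eta=M\xi$ almost surely, and $\EE\,\xi_i\eta_i=-\bar x_i\bar s_i\le0$. In
particular, $\EE\max\{\xi_i\eta_i,0\}\le\frac12\EE|\xi_i\eta_i|$. Taking
expectations in the definition of $P_*(\kappa)$, we get
\[
\bar x^T\bar s\le4\kappa\,\EE\,\pi_M(\xi)
\le2\kappa\sum_i\big(\EE\,\xi_i^2\;\EE\,\eta_i^2\big)^{1/2}.
\]
Let $a_i$ and $b_i$ be the suprema of $x_i$ and $s_i$ over $C_t$. Since
$L(x_i(a_i-x_i))\ge0$, we have $\EE\,\xi_i^2\le a_i\bar x_i$. Similarly,
$\EE\,\eta_i^2\le b_i\bar s_i$. Taking midpoints of pairs of points of $C_t$
shows that $a_ib_i\le4G_t$. Hence
\[
\bar x^T\bar s\le4\kappa\sqrt{G_t}\sum_i\sqrt{\bar x_i\bar s_i}
\le4\kappa\sqrt{G_t\,\ell\;\bar x^T\bar s},
\]
and the theorem follows.
\end{proof}

For $\kappa=0$, this is the familiar exactness of one semidefinite relaxation.
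For $\kappa\le1/(8\sqrt\ell)$, each iteration divides the gap by at least four.
On the other hand, let $\kappa=2\ell^{-1/(2\nu)}$ with $\ell$ large, and take
$\Gamma=1$ and $r=\|(x^*,s^*)\|_\infty$ in Theorem~\ref{main}. Then
$G_0\le\ell^2$, and the gap is still at least $\ell/4$ after
$\lfloor\sqrt\ell\rfloor$ iterations. We have not determined the exact exponent
at which the behavior changes. Also, our linear lower bounds do not cover the
variant in \cite{KTa} that takes both factors $g,g'$ from the current set
$C_t$, since that variant can double the degree in each iteration.

\end{document}
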